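# The Lagrangean Bound for Minimum-Energy Broadcast and Geometric Multicast: An Approximation Scheme with Almost Quadratic Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Bauer and Haugland bound the energy of a wireless multicast session from below by the continuous relaxation of a multi-commodity flow model. For $N$ nodes and destination set $D$, each iteration of their Lagrangean scheme takes $O(N^2|D|)$ time, which is cubic for broadcast, and no accuracy is guaranteed. We present a randomized algorithm that, with high probability, computes the bound within a factor $1+\varepsilon$, together with multipliers that certify it. For fixed $\varepsilon$ and arbitrary link powers, the entire computation takes expected time $N^{1+o(1)}|D|(N-|D|)$. For broadcast this is $N^{2+o(1)}$, which is optimal up to the $o(1)$ term. If link power is a fixed power of Euclidean distance in fixed dimension, the time is $N^{2+o(1)}$ for every destination set. For broadcast with symmetric powers, the same time suffices to find a tree that attains a known approximation ratio relative to the computed bound.

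*Key words:* Approximation scheme, Broadcast, Lagrangean relaxation, Minimum-cost flow, Minimum energy, Multicast, Wireless networks

## 1 Introduction

A transmission from an omni-directional antenna reaches every node within its range. The minimum-energy multicast problem (MEMP) asks for node powers of least sum that let a source reach a set $D$ of destinations, possibly through relays. In broadcast, all nodes but the source are destinations. The problem is NP-hard, so trees are usually built by heuristics and judged against a lower bound.

The BIP heuristic [15] can be run in $O(N^2)$ time [3]. For broadcast in the plane with path loss exponent at least two, the minimum spanning tree has approximation ratio 6 [1], and Caragiannis et al. [8] obtained ratio $2+2\ln 3<4.2$.

Yuan, Bauer and Haugland [18] gave a tree-improving heuristic, SPA, of complexity $O(N^3)$. They also gave an integer model, MEMP-IP, whose continuous relaxation was very close to the optimum in their experiments. Their algorithm RELAX approximates this relaxation by subgradient optimization. By Proposition 2 of [18], one iteration takes $O(N^2|D|)$ time. They used between 2,000 and 50,000 iterations, and no accuracy is proved for a given number. Related flow and cut models are compared in [2], and a linear program of this kind describes multicast with network coding [17].

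Guaranteed accuracy is available from multiplicative weights [10,12] applied to the cut form of the relaxation. After powers are rounded, that method computes a number of minimum rooted cuts that is nearly linear in $N$. Such cuts can now be found or approximated in almost linear time in directed graphs [11,13,14]. But the network has $N^2$ links, so the total remains cubic for broadcast. We know of no published subcubic bound.

Our contributions are the following. Running times are expected times for fixed $\varepsilon$, and accuracy holds with high probability.

- For arbitrary nonnegative powers, we approximate the continuous relaxation of MEMP-IP within $1+\varepsilon$ in time $N^{1+o(1)}|D|(N-|D|)$ (Theorem 6). The number returned is always a valid lower bound.
- For broadcast the time is $N^{2+o(1)}$. The whole computation thus improves on the bound for a *single* iteration of RELAX by a factor $N^{1-o(1)}$. The exponent 2 cannot be lowered.
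- For powers $p_{ij}=\kappa d_{ij}^\alpha$, with Euclidean distances in fixed dimension and fixed $\alpha>0$, the time is $N^{2+o(1)}$ for every $D$ (Theorem 7). This covers the networks used in [18].
- For broadcast with symmetric powers, we obtain in time $N^{2+o(1)}$ a tree within $1+\varepsilon$ times the ratio of [8], measured against the computed bound (Corollary 8). The ratio itself is not new.

We do not accelerate SPA, nor the exact evaluation of the Lagrangean function at given multipliers.

Several ingredients come from earlier work. Exponential weights and phases are from [10,12]. Raising dual variables on nested cuts is the idea of dual ascent [16], and our step is an approximate entropic projection in the sense of Bregman [6]. To preserve small cuts, we follow Cen et al. [9]: capacities are sampled, arcs from the source are added, nodes of high in-degree are merged with the source, and sinks are drawn at random.

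Two further ideas are needed, because weights change during a step and because *all* deficient cuts must be repaired, whereas [9] looks for one cut. The first is a sparse network in which weights can grow. The second is a potential showing that a step made for one destination also serves many others.

Section 2 fixes notation. Section 3 reviews the model and restates it in terms of cuts. Sections 4 and 5 develop the multiplier step and the algorithm. Section 6 treats geometric networks and trees, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

The node set is $V$, with $|V|=N$. The source is $s$, and $D\subseteq V\setminus\{s\}$ is nonempty. We put $K=N-|D|$. Node $i$ needs power $p_{ij}\ge0$ to reach node $j$, and $p_{ii}=0$. Powers need not be symmetric or sorted.

Throughout, $1/\varepsilon$ is an integer of at least 20. We prove accuracy $1+O(\varepsilon)$, and the claims in Section 1 follow by rescaling $\varepsilon$. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$, and $a^+=\max\{a,0\}$. Operations on real numbers, including rounding, exponentials and biased coin flips, take unit time.

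We use two published algorithms. In a network with $a$ arcs and integer data bounded by $a^{O(1)}$, a minimum-cost flow can be computed in time $a^{1+o(1)}$ [5, Theorem 1.1]. Shortest paths under such integer lengths, possibly negative but without negative cycles, can be computed in expected time $a\log^{O(1)}a$ [4]. Applied to the residual network, the second algorithm gives optimal node potentials.

## 3 MEMP-IP and Its Cut Form

### 3.1 The model and the Lagrangean function

The continuous relaxation of MEMP-IP minimizes $p\cdot z=\sum p_{ij}z_{ij}$ over $x,z\ge0$, subject to

$$x^d\text{ is a unit flow from }s\text{ to }d\qquad(d\in D),\tag{1}$$

$$\sum_{j\ne i}z_{ij}\le1\qquad(i\in V),\tag{2}$$

$$\sum_{k\neq i:\,p_{ik}\ge p_{ij}}x^d_{ik}\le\sum_{k\neq i:\,p_{ik}\ge p_{ij}}z_{ik}\qquad(i\ne j,\ d\in D).\tag{3}$$

Let $P_{LP}$ be its value. We call $z$ *feasible* if some $x$ completes it to a solution. Relaxing (1) gives

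$$L(\lambda)=\sum_{d\in D}(\lambda^d_d-\lambda^d_s)+\sum_{i\in V}\min\Big\{0,\ \min_{j\ne i}(p_{ij}-a_{ij})\Big\},\qquad a_{ij}=\sum_{d\in D}\ \max_{k:\,p_{ik}\le p_{ij}}(\lambda^d_k-\lambda^d_i)^+.\tag{4}$$

By [18, Section 5], $\max_\lambda L(\lambda)=P_{LP}$.

### 3.2 Transmissions, cuts and chains

Let $B$ be the least number such that the links of power at most $B$ connect $s$ to all of $D$. A bottleneck path computation finds it in $O(N^2)$ time. If $B=0$, then $P_{LP}=0$ and there is nothing to approximate. Otherwise, scale the powers so that $B=N/\varepsilon$.

Define integer *levels* by $c_1=1$ and $c_{\ell+1}=\lfloor(1+\varepsilon)c_\ell\rfloor+1$, ending with the first level $c_\Lambda\ge3NB$. A *transmission* $e=(i,\ell)$ has tail $i$, cost $c_e=c_\ell$, and a set $H_e$ of *heads* with

$$\{k\notin\{i,s\}:p_{ik}\le c_e\}\ \subseteq\ H_e\ \subseteq\ \{k\ne s:p_{ik}\le(1+\varepsilon)c_e\}.\tag{5}$$

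Until Section 6, $H_e$ is the set on the left. There are $m=N\Lambda$ transmissions. We have $\Lambda=\tilde O(1/\varepsilon)$, $m\ge N/\varepsilon$ and $c_\Lambda\le m^3$.

A *cut* is a set $S\subseteq V\setminus\{s\}$ containing a destination. A transmission *enters* $S$ if its tail is outside $S$ and some head is inside. Let $E_B$ consist of the $N$ transmissions at the lowest level that is at least $B$. Every cut is entered by a member of $E_B$. Table 1 lists further notation.

*Table 1. Weights on transmissions and on cuts.*

| Notation | Meaning |
|---|---|
| $w(S)$ | Sum of the weights $w_e\ge0$ over transmissions entering $S$. |
| Cover | A vector $w$ with $w(S)\ge1$ for every cut. Its cost is $\sum_e c_ew_e$. |
| Packing | A vector of weights $y_S\ge0$ on cuts. Its value is $\lvert y\rvert=\sum_Sy_S$. |
| $y(e)$ | The load of $e$: the sum of $y_S$ over the cuts that $e$ enters. |

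A *chain* for $t\in D$ is a vector $\pi\in\mathbb R^V$ with $0=\pi_s\le\pi_k\le\pi_t$ for all $k$. Its *level sets* $S_\theta=\{k:\pi_k>\theta\}$, for $0\le\theta<\pi_t$, are cuts containing $t$. We identify $\pi$ with the packing that gives each cut $S$ the length of $\{\theta:S_\theta=S\}$. This packing has value $\pi_t$. Its load on a transmission with tail $i$ is

$$\pi(e)=\max_{k\in H_e}(\pi_k-\pi_i)^+,$$

which is zero if $H_e$ is empty.

**Proposition 1.**

(a) A cover of cost $U$ satisfies $U\ge B/(1+\varepsilon)$. It can be converted in $\tilde O(Nm)$ time into a feasible $z$ with $p\cdot z\le(1+\varepsilon)U$.

(b) Let $y$ be a sum of chains with $y(e)\le c_e$ for all $e$. Let $\lambda^d$ be the sum of the chains for $d$, divided by $1+\varepsilon$. Then $L(\lambda)\ge|y|/(1+\varepsilon)-N$.

**Proof.** See Appendix A. □

## 4 A Multiplier Step Based on Minimum-Cost Flow

The algorithm maintains a sum of chains $y$, initially zero, and the quantities

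$$w_e=\frac{\exp(y(e)/c_e)}{c_e},\qquad W=\sum_ec_ew_e.$$

A *step* adds one chain $\pi$ to $y$. Primes denote values after the addition. Since $1-\exp(-a)\le a$,

$$W'-W\le\sum_ew'_e\,\pi(e)=\int_0^{\pi_t}w'(S_\theta)\,d\theta.\tag{6}$$

Steps are grouped in *rounds*. Each round has a fixed target $\tau$ for the cut weights and a fixed cut size $\sigma$. Table 2 gives the parameters. In it, $C$ is a sufficiently large constant, and $\sigma_{\max}$ is the least power of two that is at least $N$.

*Table 2. Parameters.*

| Scope | Definition |
|---|---|
| Global | $\tau_0=1/c_\Lambda$, and $\tau_{\max}$ is the first of $\tau_0,(1+\varepsilon)\tau_0,(1+\varepsilon)^2\tau_0,\dots$ that is at least $2m^{1/\varepsilon}$ |
| Global | $Q=\ln(c_\Lambda\tau_{\max})$, $\ J=\lceil C\ln m\rceil$, $\ n=J(1+\log_2\sigma_{\max})$, $\ \delta=\varepsilon/(14n)$ |
| Round | $\eta=4\delta\tau$, $\ \rho=\sigma/\delta$, $\ \gamma=\tau/\rho$ |
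| Round | $M=\lceil5\delta^{-2}(\rho+C)\ln m\rceil$, $\ u=\tau/(m\rho M)$ |

Both $Q$ and $1/\delta$ are $\tilde O(1/\varepsilon)$. Within a round we use the penalized cut weight

$$f(S)=w(S)+\gamma|S|.$$

### 4.1 The network

Procedure STEP$(t,F)$ receives a destination $t$ and a demand $F\in(0,\tau]$ that is a multiple of $\delta\tau$. It uses three preparations.

*Sampling.* Independently for each $e$, round $\min\{w_e,2\tau\}$ at random to an adjacent multiple $\hat w_e$ of $\tau/M$, preserving the expectation. The sample is *accurate* if

$$\big|\min\{\hat w(S),2\tau\}-\min\{w(S),2\tau\}\big|\le\delta\tau\quad\text{for all cuts with }|S|\le\rho.\tag{7}$$

*Closing nodes.* All nodes are *open* when a round starts. A node that is a head of more than $\rho\Lambda+2M$ transmissions with $\hat w_e>0$ becomes *closed* for the rest of the round.

*Near tails.* For $k\ne s$, let $c_{ik}$ be the lowest level at which $i$ has $k$ as a head, or $\infty$ if there is none. If fewer than $2\rho$ of these values are finite, every node is *near* $k$. Otherwise, the $2\rho$ nodes $i$ with the smallest $c_{ik}$ are near $k$, and $b_k$ is the largest of their values. Consequently, if $k\in H_e$ and the tail of $e$ is not near $k$, then $c_e\ge b_k$.

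The network has the nodes of $V$ and two extra nodes $v_e,v'_e$ for each transmission. An *unbounded* arc has capacity $5m\tau$. The arcs are as follows.

- *Supply arcs.* For each $k\ne s$, there is an arc $(s,k)$ of capacity $\gamma$ and price 0.
- *Bypass arcs.* There is an unbounded arc $(s,k)$ of price 0 if $k$ is closed, and of price $\delta b_k$ if $k$ is open and $b_k$ is defined.
- *Sampled arcs.* For each $e$ with tail $i$ and $\hat w_e>0$, there is an arc $(i,v_e)$ of capacity $\hat w_e$ and price 0. Unbounded arcs of price 0 lead from $v_e$ to the open heads of $e$.
- *Growth arcs.* For each $e$ with tail $i$, there are parallel arcs $(i,v'_e)$ numbered $r=0,1,\dots$. Arc $r$ has price $r\delta c_e$ and capacity $G_r-G_{r-1}$. Here $G_{-1}=0$, and $G_r$ is
$$\min\{2\tau,\ w_e(\exp((r+1)\delta)-1)\}$$
rounded up to a multiple of $u$. The last arc is the first with $G_r>\tau$. Unbounded arcs of price 0 lead from $v'_e$ to those heads of $e$ to which $i$ is near.

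The step computes a minimum-cost flow of value $F$ from $s$ to $t$, and optimal potentials $\varphi$ with $\varphi_s=0$. It truncates the potentials to $[0,\varphi_t]$ and adds their restriction $\pi$ to $V$ as a chain for $t$. The step is *short* if the bypass arc of an open node carries flow, and *full* otherwise.

### 4.2 Properties of a step

**Proposition 2.** The flow problem is feasible. If all samples drawn so far in the round are accurate, then:

(a) every level set $S$ of $\pi$ satisfies $f'(S)\le F+\eta$;

(b) after a full step, every cut $S\ni t$ satisfies $f'(S)\ge F-\eta$.

Moreover, whatever the samples are:

(c) a short step satisfies $\sum_e\pi(e)/c_e\ge\sigma$.

**Proof.** See Appendix B. □

**Remark 1.** Only a few tails can use growth arcs into a given node. The bypass arc keeps the potential of that node so low that the omitted growth is negligible. If this restriction matters, the step is short, and part (c) shows that it has raised many weights. □

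**Proposition 3.** Given any history, a sample is accurate with probability at least $1-2m^{-C}$. Apart from $\tilde O(Nm)$ time per round, a step can be implemented in expected time $\sigma N\varepsilon^{-3}m^{o(1)}$.

**Proof.** See Appendix C. □

## 5 An Approximation Scheme for the Lagrangean Bound

### 5.1 Algorithm CHAIN

For a round of size $\sigma$, put

$$h=\max\Big\{1,\frac{\sigma}{2K}\Big\},\qquad I=\Big\lceil\frac{(1+Q)|D|}{2\delta h}\Big\rceil .$$

Figure 1 gives the algorithm. As a safeguard, it jumps to line (13) if some load $y(e)$ exceeds $Qc_e$.

```
(1)  y = 0; U = ∞;
(2)  for τ = τ_0, (1+ε)τ_0, ..., τ_max                  [phase]
(3)      if W/((1−2ε)τ) < U
(4)          U = W/((1−2ε)τ); w* = w/((1−2ε)τ);
(5)      ξ = τ;
(6)      for σ = 1, 2, 4, ..., σ_max                    [round]
(7)          Declare all nodes open;
(8)          repeat J times                             [stage]
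(9)              repeat I times                         [draw]
(10)                 Choose t in D uniformly at random;
(11)                 Call STEP(t, ξ − 2η) until a step is full;
(12)             ξ = ξ − 3η;
(13) Obtain z from w*, and λ from y/ln W, as in Proposition 1;
(14) return L* = |y|/((1+ε) ln W) − N, λ and z;
```

*Fig. 1. Algorithm CHAIN.*

A phase has $n$ stages, so at all times

$$\xi-2\delta\tau\ge\tau-12n\delta\tau-2\delta\tau\ge(1-\varepsilon)\tau.\tag{8}$$

For the analysis, consider the *ideal run*, in which every sample is redrawn until it is accurate. In this run, Proposition 2(a) gives $f'(S)\le\xi-\eta$ on every level set. By (6),

$$W'-W\le\tau\pi_t.\tag{9}$$

A transmission whose weight grows enters a level set, so its new weight is at most $\tau$. Hence $y(e)/c_e=\ln(c_ew_e)\le Q$, and the safeguard is never used in the ideal run.

### 5.2 Deficits

A round draws too few destinations to meet every large cut. We therefore measure how much work remains for each destination. For $k\in D$, define the *deficit*

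$$\Phi_k(\xi)=\sup_q\Big\{\sum_Sq_S(\xi-\gamma|S|)-\sum_ec_ew_e\big(\exp(q(e)/c_e)-1\big)\Big\},\tag{10}$$

where $q$ ranges over packings supported on cuts that contain $k$. Deficits are nonnegative, and they do not increase when weights grow. They are used only in the analysis.

**Proposition 4.** Fix a round and let $0<\xi\le\tau$.

(a) $\Phi_k(\xi)\le\tau m^{O(1)}$.

(b) If $\Phi_k(\xi)<\delta^2\tau/8$ for every $k\in D$, then $f(S)\ge\xi-\delta\tau$ for every cut.

(c) Suppose that a chain $\pi$ for $t$ is added, and that $f'(S)\le\xi-\eta$ on all its level sets. Then $\Phi_k(\xi)$ falls by at least $\eta\pi_t$ for every destination $k$ with $\pi_k=\pi_t$.

(d) Suppose that a packing with loads at most $Qc_e$ is added, after which $f'(S)\ge\xi$ for all cuts $S\ni t$. Then, before the addition, $\Phi_t(\xi)\le(1+Q)(W'-W)$.

**Proof.** See Appendix D. □

**Proposition 5.** Consider a round of the ideal run. Suppose that every nonzero chain it can produce attains its maximum at $h$ or more destinations. Then, with probability at least $1-2^{-J}m^{O(1)}$, the round ends with

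$$w(S)\ge\xi-2\delta\tau\quad\text{for all cuts with }|S|\le\sigma,\tag{11}$$

where $\xi$ has its value at the end of the round.

**Proof.** Put $A(\cdot)=\sum_{k\in D}\Phi_k(\cdot)$. Fix a stage, with its value of $\xi$. Consider a draw that chooses $t$ and adds chains of total value $\mu$.

By Propositions 2(a) and 4(c), the draw lowers $A(\xi)$ by at least $h\eta\mu$. Its last step is full, so it ends with $f'(S)\ge\xi-3\eta$ for all cuts $S\ni t$. By Proposition 4(d) and (9), before the draw we had

$$\Phi_t(\xi-3\eta)\le(1+Q)\tau\mu .$$

The destination $t$ is uniform. Given the history, the expected decrease of $A(\xi)$ is therefore at least

$$\frac{h\eta}{(1+Q)\tau|D|}\,A(\xi-3\eta)\ \ge\ \frac2I\,A(\xi-3\eta),$$

where the right side is evaluated before the draw. Sum this over the $I$ draws. Since deficits are nonnegative and nonincreasing, we obtain

$$\mathbb E\big[A_{\rm end}(\xi-3\eta)\big]\le\tfrac12A_{\rm start}(\xi).$$

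The next stage uses $\xi-3\eta$ in place of $\xi$. After $J$ stages, Proposition 4(a) gives $\mathbb E[A(\xi)]\le2^{-J}\tau m^{O(1)}$ for the final $\xi$. By Markov's inequality, $A(\xi)<\delta^2\tau/8$ with the stated probability. Now apply Proposition 4(b), noting that $\gamma|S|\le\delta\tau$ when $|S|\le\sigma$. □

### 5.3 Accuracy and time complexity

**Theorem 6.** For arbitrary nonnegative powers, the output of CHAIN always satisfies $L^*\le L(\lambda)\le P_{LP}$. With probability at least $1-1/N$, the vector $z$ is feasible and

$$P_{LP}\le p\cdot z\le(1+10\varepsilon)L^*.$$

The expected running time is $N|D|(N-|D|)\,\varepsilon^{-7}(N/\varepsilon)^{o(1)}$. For broadcast it is $N^2\varepsilon^{-7}(N/\varepsilon)^{o(1)}$.

**Proof.** *Validity.* Since $\exp(y(e)/c_e)\le W$, the packing $y/\ln W$ has loads at most $c_e$. Proposition 1(b) gives $L^*\le L(\lambda)$.

*Running time.* There are $\tilde O(\varepsilon^{-2})$ phases. Fix $\sigma$. Each draw contains at most one full step, so over all phases there are $\tilde O(\varepsilon^{-4}|D|/h)$ full steps of this size. By Proposition 2(c) and the safeguard, there are at most $mQ/\sigma+1=\tilde O(\varepsilon^{-2}N/\sigma)$ short steps.

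Multiply these counts by the time in Proposition 3, use $\sigma/h\le2K$, and sum over the $O(\log N)$ sizes. The result is

$$\big(N|D|K\varepsilon^{-7}+N^2\varepsilon^{-5}\big)\,m^{o(1)}.$$

This absorbs the preprocessing, the overhead of the rounds, and line (13). As $|D|K\ge N-1$, the claimed time follows.

*Success of the rounds.* Consider the ideal run. For $\sigma=1$, the hypothesis of Proposition 5 holds because a chain attains its maximum at $t$.

Let $\sigma\ge2$, and suppose that the preceding round achieved (11) with final value $\xi^*$. Every level set $S$ in the present round satisfies

$$w(S)\le f'(S)\le\xi^*-\eta<\xi^*-2\delta\tau .$$

It therefore has more than $\sigma/2$ nodes. This applies in particular to the level set on which a nonzero chain attains its maximum. If that set contains $a\ge1$ destinations, then $\sigma/2<a+K-1\le aK$. Hence $a\ge h$, and Proposition 5 applies again.

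There are $m^{O(1)}$ rounds and steps. For $C$ large enough, Propositions 3 and 5 show that, with probability at least $1-1/N$, the actual run coincides with the ideal run and every round achieves (11). Assume this from now on.

*Accuracy.* By (8) and (11) for $\sigma_{\max}$, each phase ends with $w(S)\ge(1-\varepsilon)\tau$ for all cuts. Hence each later phase starts with $w(S)\ge(1-2\varepsilon)\tau$. The first phase does too, because $w_e\ge1/c_\Lambda$. Thus $w^*$ is a cover of cost $U$.

Let $U$ have its final value. Throughout the phase with target $\tau$ we have $W\ge(1-2\varepsilon)\tau U$. By (9), every step satisfies

$$\ln\frac{W'}{W}\le\frac{\pi_t}{(1-2\varepsilon)U}.$$

Initially $W=m$, and at the end $W\ge(1-\varepsilon)\tau_{\max}\ge m^{1/\varepsilon}$. Summing over the steps gives

$$|y|\ge(1-2\varepsilon)U\ln(W/m)\ge(1-3\varepsilon)U\ln W .$$

Proposition 1(a) gives $N=\varepsilon B\le2\varepsilon U$, so $L^*\ge(1-6\varepsilon)U$. The same proposition shows that $z$ is feasible, with

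$$p\cdot z\le(1+\varepsilon)U\le(1+10\varepsilon)L^*. \qquad □$$

**Remark 2.** For broadcast with an unsorted power matrix, the exponent 2 is optimal. Split the nodes into two halves, with power 0 inside each half and power 1 between them. Then $P_{LP}=1$. Changing any one link out of the source's half to power 0 makes $P_{LP}=0$. An algorithm that distinguishes these cases with probability $2/3$ must read $\Omega(N^2)$ entries. □

## 6 Geometric Networks and Broadcast Trees

### 6.1 Multicast in fixed dimension

**Theorem 7.** Fix a dimension $\nu$ and an exponent $\alpha>0$. Let the nodes be given as points in $\mathbb R^\nu$, with $p_{ij}=\kappa d_{ij}^\alpha$. For every destination set, the guarantees of Theorem 6 can be obtained in expected time

$$N^2\,\varepsilon^{-5-\max\{\nu,2\}}\,(N/\varepsilon)^{o(1)}.$$

**Proof.** Let $r_\ell$ be the range of power $c_\ell$. For each level, partition space into grid cubes of diameter $((1+\varepsilon)^{1/\alpha}-1)r_\ell$. For $e=(i,\ell)$, let $H_e$ consist of the nodes other than $s$ in the $O(\varepsilon^{-\nu})$ cubes that meet the ball of radius $r_\ell$ around $i$. Then (5) holds. A tail may now be its own head, which changes no cut weight or load.

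Run CHAIN with only the round $\sigma=\sigma_{\max}$ in each phase, with $h=1$, and without closing any node. As $\rho>N$, every tail is near every node. There are no bypass arcs, and all steps are full. The proofs of Propositions 1, 2 and 4, and of the sampling bound, apply unchanged. The hypothesis of Proposition 5 is automatic for $h=1$. Validity and accuracy follow as in Theorem 6.

To solve a flow problem, introduce a node for each nonempty cube. Replace the arcs leaving $v_e$ and $v'_e$ by arcs to their cubes, and add arcs from each cube to its members other than $s$. All these arcs are unbounded and have price 0. Splitting an optimal flow at the cube nodes gives a flow in the original network. The potentials satisfy complementary slackness there as well, so they can be used in the step.

The new network has $\tilde O(m\varepsilon^{-\nu}+m\varepsilon^{-2})$ arcs. Loads are obtained from the maximum of $\pi$ in each cube within the same bound. There are $\tilde O(\varepsilon^{-4}|D|)$ steps, and the remaining work takes $\tilde O(Nm)$ time. □

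### 6.2 From the bound to a tree

Consider broadcast with symmetric powers. Let $X_{ij}=\{k:p_{ik}\le p_{ij}\}$, which includes $i$. Let $\beta\ge2$ be such that every $X_{ij}$ has a spanning tree of weight at most $\beta p_{ij}$. A star shows that $\beta=N$ is always valid.

In the plane with $\alpha\ge2$, one may take $\beta=6$. This follows from Ambühl's theorem [1]: for a finite subset of the unit disk containing the centre, the squared edge lengths of a minimum spanning tree sum to at most 6. These edges have length at most one, so the bound extends to all $\alpha\geq 2$.

The following corollary combines the contractions of [8] with the random contraction analysis of Byrka et al. [7].

**Corollary 8.** For broadcast with symmetric powers and a given valid $\beta$, one can find, within the time of Theorem 6 and with probability at least $1-2/N$, a tree of total power at most

$$(1+12\varepsilon)\big(2+2\ln(\beta/2)\big)L^*.$$

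In the plane with $\alpha\ge2$, the factor is below 4.2 for sufficiently small $\varepsilon$.

**Proof.** Let $z$ be feasible. By (1) and (3), for each cut $S$, the links $(i,j)$ with $i\notin S$ and $X_{ij}\cap S\ne\emptyset$ have total $z$-weight at least one.

Give each link an independent exponential clock of rate $z_{ij}$. Start with undirected edge weights $p$. When the clock of $(i,j)$ rings, set to zero the weights of the edges from $i$ to $X_{ij}$. At time $a=\ln(\beta/2)$, compute a minimum spanning tree and orient it away from $s$. This takes $O(N^2)$ time.

Let $P_i$ be the largest $p_{ij}$ among the links out of $i$ that have rung, or zero if none has. Among the tree edges zeroed by $i$, all those leaving $i$ are served by power $P_i$. At most one enters $i$, and it needs power at most $P_i$. The power of the tree is thus at most its final weight plus $2\sum_iP_i$. Also, $\mathbb E\sum_iP_i\le a\,(p\cdot z)$.

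For $\theta>0$, let $n_\theta+1$ be the number of components formed by the edges of current weight below $\theta$. The minimum spanning tree has weight $\int_0^\infty n_\theta\,d\theta$. Suppose that $X_{ij}$ meets $g_{ij}(\theta)+1$ components. Every component not containing $s$ is a cut, so

$$\sum z_{ij}\,g_{ij}(\theta)\ge n_\theta .$$

A ring of $(i,j)$ lowers $n_\theta$ by $g_{ij}(\theta)$. Hence $\mathbb E\,n_\theta$ at time $a$ is at most $\exp(-a)$ times its initial value.

At time zero, a spanning tree of $X_{ij}$ has at least $g_{ij}(\theta)$ edges of weight at least $\theta$. So $\int g_{ij}(\theta)\,d\theta\le\beta p_{ij}$, and the initial tree weight is at most $\beta\,(p\cdot z)$. The expected power is therefore at most

$$\big(2a+\beta\exp(-a)\big)\,p\cdot z=\big(2+2\ln(\beta/2)\big)\,p\cdot z .$$

Take the best of $O(\varepsilon^{-1}\log N)$ trials, and apply Markov's inequality and Theorem 6. □

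## 7 Conclusions

For fixed accuracy, the bound of MEMP-IP can be approximated in almost quadratic expected time for broadcast with arbitrary powers, and for multicast with Euclidean powers in fixed dimension. For broadcast with symmetric powers, the same time yields a tree with a certified ratio.

If powers are arbitrary and both $|D|$ and $N-|D|$ are proportional to $N$, our time remains $N^{3+o(1)}$. This is, up to the $o(1)$ term, the cost of one iteration of RELAX, and whether it can be reduced is open. We have not implemented CHAIN. Its dependence on $\varepsilon$ and its flow subroutine make the results asymptotic in nature.

## Appendix A

We prove Proposition 1.

(a) The nodes that cannot be reached from $s$ by links of power below $B$ form a cut. By (5), each transmission entering it costs at least $B/(1+\varepsilon)$. This gives the bound on $U$.

Start with $z=0$. For each $e$ with tail $i$ and a head other than $i$, add $w_e$ to $z_{ij}$, where $j\neq i$ is a head maximizing $p_{ij}$. By (5), $p\cdot z\le(1+\varepsilon)U$.

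Consider the network with an arc $(i,v_e)$ of capacity $w_e$ for each transmission, and arcs of infinite capacity from $v_e$ to its heads. Since $w$ is a cover, the max-flow min-cut theorem gives a unit flow from $s$ to each $d\in D$. We may take it acyclic. Let $x^d_{ik}$ be the amount passing from $i$ to $k$ through the nodes $v_e$. Then (1) and (3) hold, and the left side of (3) is at most one.

Wherever (2) fails, remove weight from the cheapest links of $i$ until it holds with equality. This replaces each right side of (3) by its minimum with one, so (3) remains valid. Computing $z$ requires only scanning the head sets and sorting.

(b) The first sum in (4) equals $|y|/(1+\varepsilon)$. It suffices to show that $a_{ij}\le p_{ij}+1$ for every link.

If $p_{ij}\le c_\Lambda$, let $e$ be the cheapest transmission of $i$ with $c_e\ge p_{ij}$. The load formula for chains is subadditive, and $k=s$ contributes nothing to (4). Hence

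$$(1+\varepsilon)a_{ij}\le y(e)\le c_e\le(1+\varepsilon)p_{ij}+1.$$

If $p_{ij}>c_\Lambda$, then

$$a_{ij}\le|y|\le\sum_{e\in E_B}y(e)\le N\big((1+\varepsilon)B+1\big)\le3NB<p_{ij}. \qquad □$$

## Appendix B

We prove Proposition 2.

*Feasibility.* Take a path from $s$ to $t$ with link powers at most $B$. Let $k$ be its last node that is $s$ or has a bypass arc. Send $F$ units to $k$ on that arc, if $k\neq s$. Every later node has all tails near it, so the flow can continue along the path on growth arcs.

*Potentials.* No arc enters $s$, so exactly $F$ units leave it. At most $2\tau$ units enter any node $v_e$ or $v'_e$. Hence no unbounded arc is saturated. For an arc $(a,b)$ of price $q\geq 0$, complementary slackness states that

$$\varphi_b-\varphi_a\le q\ \text{ if the arc is unsaturated},\qquad \varphi_b-\varphi_a\ge q\ \text{ if it carries flow}.\tag{12}$$

Truncation to $[0,\varphi_t]$ preserves the first condition. It also preserves the second. Indeed, the flow decomposes into $s$–$t$ paths and cycles. Potentials on the paths already lie in $[0,\varphi_t]$, while each cycle has constant potential and zero prices. From now on, $\varphi$ is the truncated potential.

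By (12), closed nodes have $\pi_k=0$, and $\pi_k\le\delta b_k$ whenever $b_k$ is defined. Every node with $\pi_k>0$ has a saturated supply arc. There are thus at most $F/\gamma\le\rho$ such nodes.

For $0\le\theta<\pi_t$, let $Z_\theta$ be the set of network nodes with potential above $\theta$. No flow leaves $Z_\theta$, so exactly $F$ units enter it.

*Growth arcs.* Let $e$ have tail $i$, and let $g_e$ be the flow into $v'_e$. We first claim that

$$g_e\le\exp(\delta)w'_e-w_e+u.\tag{13}$$

This is clear if $g_e=0$. Otherwise, flow passes from $v'_e$ to some head, so $\varphi_{v'_e}-\pi_i\le\pi(e)$. The highest growth arc $r$ in use then has $r\delta c_e\le\pi(e)$. The inequality $g_e\le G_r$ gives (13).

Next we claim that

$$\pi(e)>\delta c_e\quad\Longrightarrow\quad\varphi_{v'_e}\ge\max_{k\in H_e}\pi_k\ \text{ and }\ g_e\ge w'_e-w_e.\tag{14}$$

Let $k$ be a head of largest potential. If $i$ were not near $k$, we would have $\pi_k\le\delta b_k\le\delta c_e$, contrary to the assumption. So the unbounded arc $(v'_e,k)$ exists, and $\varphi_{v'_e}\ge\pi_k$.

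Let $r$ be the largest integer with $r\delta c_e<\pi(e)$. All existing growth arcs numbered at most $r$ are saturated. They enter $Z_{\pi_i}$, so together they carry at most $F\le\tau$. Hence they do not include the last arc, and $G_r\le\tau$ is not truncated. Since $(r+1)\delta\ge\pi(e)/c_e$, we get $g_e\ge G_r\ge w'_e-w_e$.

*Part (a).* Let $S=S_\theta$. The supply arcs of $S$ are saturated and enter $Z_\theta$. Suppose that $e$ enters $S$ and $\hat w_e>0$. Then $e$ has an open head in $S$, so $\varphi_{v_e}>\theta\geq\pi_i$. Its sampled arc is therefore saturated and enters $Z_\theta$. Together with (14), this yields

$$F\ge\gamma|S|+\hat w(S)+\sum_{\substack{e\text{ enters }S\\ \pi(e)>\delta c_e}}(w'_e-w_e).$$

In particular, $\hat w(S)\le\tau$. As $|S|\le\rho$, inequality (7) gives $w(S)\le\hat w(S)+\delta\tau\le(1+\delta)\tau$. The transmissions omitted from the sum grow by a factor of at most $\exp(\delta)$. Hence

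$$f'(S)\le F+\delta\tau+(\exp(\delta)-1)(1+\delta)\tau\le F+\eta .$$

*Part (b).* Let $S\ni t$ be a cut. The claim is immediate if $|S|\geq\rho$ or $w'(S)\ge\tau$, so assume neither.

The set $S$ contains no closed node. Otherwise, consider the sample in which that node was closed. At most $\rho\Lambda$ transmissions have tails in $S$, so at least $2M$ transmissions of positive sampled weight entered $S$. Their sampled weight was at least $2\tau$. By (7), $w(S)\ge\tau$ held then, and weights never decrease. This is a contradiction.

Since the step is full, no bypass arc into $S$ carries flow. Consider $S$ together with all $v_e$ and $v'_e$ whose tails lie in $S$. At least $F$ units enter this set. They arrive on supply arcs or through transmissions that enter $S$. By (7), (13) and $mu\le\delta\tau$,

$$F\le\gamma|S|+\hat w(S)+\sum_{e\text{ enters }S}g_e\le\gamma|S|+\exp(\delta)w'(S)+2\delta\tau\le f'(S)+4\delta\tau .$$

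*Part (c).* If the bypass arc of an open node $k$ carries flow, then $\pi_k=\delta b_k$. At least $\rho$ of the $2\rho$ nodes near $k$ have potential zero. For each such node $i$, its transmission $e$ of cost $c_{ik}\le b_k$ has $\pi(e)\ge\delta c_e$. Therefore $\sum_e\pi(e)/c_e\ge\delta\rho=\sigma$. □

## Appendix C

We prove Proposition 3.

*Accuracy.* Fix a cut $S$. The variable $X=M\hat w(S)/\tau$ is a sum of independent variables in $[0,1]$, some of them constant. Its mean $\mu$ satisfies

$$\min\{\mu,2M\}=\frac M\tau\min\{w(S),2\tau\}.$$

If $\mu\le2M$, Bernstein's inequality gives $\Pr(|X-\mu|>\delta M)\le2\exp(-\delta^2M/5)$. If $\mu>2M$, the Chernoff bound gives $\Pr(X<(2-\delta)M)\le\exp(-\delta^2M/4)$. There are at most $N^\rho$ cuts of size at most $\rho$. By the choice of $M$, the total failure probability is at most $2m^{-C}$.

*Network size.* Each open node receives at most $\rho\Lambda+2M=\tilde O(\sigma\varepsilon^{-3})$ arcs from nodes $v_e$. Each node receives at most $2\rho\Lambda$ arcs from nodes $v'_e$. Since $w_e\ge1/c_\Lambda$, each transmission has $O(Q/\delta)$ growth arcs. In total there are $\tilde O(\sigma N\varepsilon^{-3})$ arcs, and at least $m$.

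Capacities and demand are multiples of $u$, and prices are multiples of $\delta$. In these units all data are integers bounded by $m^{O(1)}$. The algorithms quoted in Section 2 therefore give the flow and potentials in the claimed time.

*Construction.* At the start of a round, sort the rows and columns of the power matrix. The columns give the near tails. For each tail $i$, keep a doubly linked list of the open nodes other than $i$ and $s$, sorted by $p_{ik}$. The open heads of a transmission form a prefix of this list.

In a step, scan these prefixes for the transmissions with $\hat w_e>0$, and count the occurrences of each node. Work on nodes that remain open is bounded by the network size. A node that becomes closed accounts for $O(m)$ work, including its deletion from all lists. This happens at most once per node in a round, for a total of $O(Nm)$.

*Updating.* At most $\rho$ nodes have positive potential. For each tail $i$, group these nodes by $c_{ik}$ and take prefix maxima over the levels. This gives all loads $\pi(e)$ in $O(N\rho+m)$ time. Adding $\pi$ to the stored sum of chains for $t$ takes $O(N)$ time. □

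## Appendix D

We prove Proposition 4. Let $\Psi_w(q)$ denote the expression maximized in (10). For positive $a,w,c$, elementary calculus gives

$$\max_{v\ge0}\big\{av-cw(\exp(v/c)-1)\big\}\le ac\,\big(\ln(a/w)\big)^+.\tag{15}$$

(a) We have $|q|\le\sum_{e\in E_B}q(e)$. Drop the term involving $\gamma$ and the terms of transmissions outside $E_B$. Then (15) and $w_e\ge1/c_\Lambda$ give

$$\Psi_w(q)\le N\tau c_\Lambda Q\leq\tau m^{O(1)}.$$

(b) Suppose that a cut $S$ has $f(S)<\xi-\delta\tau$. Then $w(S)<\tau$. Let $q$ put weight $a=\delta/4$ on $S$ alone. Since $c_e\ge1$, we have $c_e(\exp(a/c_e)-1)\le a(1+2a)$. Hence

$$\Psi_w(q)\ge a\big(\xi-f(S)-2a\,w(S)\big)\ge\delta^2\tau/8 .$$

This contradicts the assumption for any destination in $S$.

(c) Since $w'_e=w_e\exp(\pi(e)/c_e)$, every packing $q$ satisfies

$$\Psi_w(\pi+q)=\Psi_w(\pi)+\Psi_{w'}(q).$$

All level sets of $\pi$ contain $k$. So $\pi+q$ is admissible for $k$ whenever $q$ is, and $\Phi_k(\xi)$ falls by at least $\Psi_w(\pi)$. By (6),

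$$\Psi_w(\pi)=\int_0^{\pi_t}(\xi-\gamma|S_\theta|)\,d\theta-(W'-W)\ \ge\ \int_0^{\pi_t}\big(\xi-f'(S_\theta)\big)\,d\theta\ \ge\ \eta\pi_t .$$

(d) Let $\Delta_e=c_e\ln(w'_e/w_e)$ be the added load. If $q$ is admissible for $t$, then

$$\sum_Sq_S(\xi-\gamma|S|)\le\sum_Sq_S\,w'(S)=\sum_ew'_e\,q(e).$$

Applying (15) with $a=w'_e$ to each transmission gives $\Psi_w(q)\le\sum_ew'_e\Delta_e$. Finally, $1-\exp(-v)\ge v/(1+v)$ and $\Delta_e\le Qc_e$ imply

$$W'-W=\sum_ec_ew'_e\big(1-\exp(-\Delta_e/c_e)\big)\ge\frac1{1+Q}\sum_ew'_e\Delta_e .$$

Taking the supremum over $q$ completes the proof. □
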